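# Learning Monotonic Linear Functions: A Proof by Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalai [8] showed that greedy regression graphs learn generalized additive models with an unknown monotonic Lipschitz link using polynomially many nodes, and that greedy regression trees do so using exponentially many. We give a short, self-contained proof of both statements, for the same algorithms and with the stated constants. The idea is to move the current predictions up or down to a grid, with one threshold test choosing the direction. This lowers the error, and each step of either algorithm is at least as good as making the change on one piece of the domain. Neither the gain of a split nor the cost of a merge has to be computed.

## 1 Introduction

Suppose that the expected value of a label $y$ depends on the features $x$ only through a score $\sum_i v_i(x_i)$, and is monotonic in that score. Linear regression, logistic regression and noisy half-spaces with a margin all fit this description. The learner is given neither the score nor the *link* that converts it into an expectation.

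Kalai [8] proved that a greedy algorithm learns every such model. The algorithm grows a *regression graph*, which is a regression tree in which leaves may be merged before they are split. Writing $\epsilon(R)=E[(f(x)-R(x))^2]$ for the error of a predictor $R$, his main theorem is the following.

**Theorem 1 (Kalai).** *Let $(x,y)$ have any distribution on $\mathcal X\times\mathcal Y\subseteq\mathbb R^n\times[0,1]$ for which*
$$f(x)=E[y|x]=u\Big(\sum_i v_i(x_i)\Big),$$
*where $u:\mathbb R\to\mathbb R$ is monotonic and $L$-Lipschitz, and the total variations of the $v_i:\mathbb R\to\mathbb R$ sum to $V$. Let $\epsilon>0$. Given exact leaf weights and leaf means:*

1. *The top-down regression graph learner achieves $\epsilon(R)\le\epsilon$ with $\mathrm{size}(R)\le\max\{1,\;L^3V^3/(10\epsilon^4)\}$.*
2. *The top-down regression tree learner achieves $\epsilon(R)\le\epsilon$ with $\mathrm{size}(R)\le 2(1.04)^{L^2V^2/\epsilon^3}$.*

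The maximum with 1, left implicit in [8], is there because every graph has a node.

### 1.1 Rounding in place of splitting and merging

The original proof works inside one leaf, or one group of merged leaves. It finds a group that has both large weight and large variance, and shows that some threshold is correlated with $f$ there. It then weighs the gain of that split against the cost of the merge.

We work on the whole distribution. If the error is large, then one threshold $h$ is correlated with the residual $f-R$. Using $h$, we write down a grid-valued predictor $S$ that is better than $R$. On a set where $R$ stays within one grid interval, $S$ depends only on $h$, so a single merge and split can do as well as $S$ there. A plain split can do the same on a single leaf. Averaging over grid intervals gives part 1, and averaging over leaves gives part 2. Figure 1 lists what this replaces.

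| Step in [8] | Here |
|---|---|
| Gain of a split in terms of correlation (Lemma 1, Appendix A) | Not needed |
| Cost of a merge, by induction (Lemma 2) | Not needed |
| Covariance bound from two independent copies (Lemma 3) | A pointwise inequality |
| Decomposition of the score into thresholds (Lemma 4) | Kept, and applied to the whole distribution |
| Finding a heavy leaf of high variance, and balancing gain against cost (Lemma 5) | Expanding one square and averaging |

**Fig. 1.** The two proofs compared.

The new proof also repairs the constants. Inequality (1) of [8] bounds the standard deviation of a Boolean variable by $1/4$, where the correct bound is $1/2$. (For a fair bit $x_1$ with $f=x_1$ and $L=V=1$, it would give a correlation of at least 2.) Corrected, that argument loses a factor of 8 in part 1 and a factor of 4 in the exponent of part 2. We obtain the bounds as stated.

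## 2 Related work

The closest work is [8], which builds on the boosting analyses of decision trees by Kearns and Mansour [12] and of branching programs by Mansour and McAllester [15]. A longer manuscript [9] gives guarantees in terms of training set size; our comparisons refer to the published version. We keep three devices from this line of work: grouping leaves by value [15, 11, 8], the harmonic sum for trees [12, 8], and writing a function of bounded variation as a mixture of thresholds [8].

Our treatment of the link, which pulls the predictions back through $u$ and uses the fact that they are conditional means, comes from Kalai and Sastry's analysis of the Isotron [10]. More generally, a calibrated predictor whose residual is uncorrelated with the features competes with every monotonic link at once. This principle was developed by Gopalan et al. [5] and Gollakota et al. [4], and Lemma 2 is an elementary instance of it.

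Stepping along a function correlated with the residual is the basic move of boosting for regression [2, 1]. Multicalibration algorithms combine such steps with discretization or merging [7, 6, 3]. For example, Globus-Harris et al. [3] fit each level set, round to a grid, and bound the rounding loss separately. Moving up or down a grid according to a weak hypothesis is also the mechanism of Long and Servedio's martingale boosting [14]. These papers analyze different algorithms. What we add is Lemma 1, in which a single rounded predictor, used only in the analysis, certifies the progress of both greedy learners.

Klusowski and Tian [13] proved that CART has excess training error $O(1/\text{depth})$ on additive models. Section 5.3, which is not needed for Theorem 1, uses a recursion like theirs.

## 3 Definitions

All expectations are over the given distribution, and we usually omit the argument $x$. The indicator of an event $P$ is $I(P)$. A *threshold* is a function $I(x_i\le\theta)$ or $I(x_i>\theta)$.

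The *total variation* $V_v$ of $v:\mathbb R\to\mathbb R$ is the supremum of $\sum_k|v(a_{k+1})-v(a_k)|$ over finite increasing sequences $(a_k)$. We use Jordan's decomposition [16]: if $V_v<\infty$, then $v$ is a sum of two bounded monotonic functions whose total variations add up to $V_v$. (They are $(v\pm W)/2$, where $W(a)$ is the variation of $v$ on $(-\infty,a]$.)

A *regression graph* $R$ is a rooted acyclic graph in which each internal node tests a threshold and sends $x$ along one of two edges. Its *size* is its number of nodes. The leaves partition $\mathcal X$, and on leaf $\ell$ the prediction $R(x)$ is the leaf's *value* $E[y\mid x\in\ell]=E[f\mid x\in\ell]\in[0,1]$. A leaf of probability zero is given the value $E[f]$.

Because the values are means, every function $g$ that is constant on each leaf satisfies
$$E[(f-R)g]=0 \tag{1}$$
and
$$\epsilon(R)\le\epsilon(g). \tag{2}$$

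## 4 Top-down learning and rounding

The *graph learner* of [8] begins with one leaf. In a *graph step*, it sorts the leaves by value, merges a run of consecutive leaves into one node, and splits that node by a threshold. In a *tree step*, the run is a single leaf, and the *tree learner* takes only such steps. Either kind of step adds at most two nodes.

The *gain* of a step is the decrease in $\epsilon(R)$. It can be computed from leaf weights and values, since (1) gives $\epsilon(R)=E[f^2]-E[R^2]$. Each learner always takes a step of largest gain.[^1] By (2), tree steps have nonnegative gain, so neither learner ever increases the error. The graph learner halts after the first step whose gain is below a parameter $\Delta_{\min}$. The tree learner is run for a prescribed number of steps.

[^1]: As in [8], this presumes that the maximum is attained. If it is not, the proof of Theorem 1 applies to any choice of steps that meets the bounds of Lemma 1 whenever possible and never increases the error.

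**Lemma 1.** *Let $R$ have $N$ leaves, let $\gamma>0$, and suppose that a threshold $h$ satisfies $E[(f-R)h]>\gamma$. Then some tree step gains more than $2\gamma^2/N$, and some graph step gains more than $2\gamma^3/(1+\gamma)$.*

*Proof.* Round $R$ to the grid $\gamma\mathbb Z$, upward where $h=1$ and downward where $h=0$, and then go one grid point further. Precisely, let
$$S=\gamma\big(\lfloor R/\gamma\rfloor-1+3h\big).$$
Then $|S-R|\le2\gamma$, and $S-R$ is $3\gamma h$ plus a function that is constant on each leaf. So by (1),
$$\epsilon(R)-\epsilon(S)=2E[(f-R)(S-R)]-E[(S-R)^2]>6\gamma^2-4\gamma^2=2\gamma^2. \tag{3}$$

Let $A$ be either a leaf or a level set of $\lfloor R/\gamma\rfloor$. In both cases $A$ is a run of consecutive leaves, so merging it and splitting by $h$ is a legal step. The function equal to $S$ on $A$ and to $R$ elsewhere is constant on each leaf of the resulting graph. By (2), applied to that graph, the step gains at least
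$$E\Big[I(x\in A)\big((f-R)^2-(f-S)^2\big)\Big].$$

Over any partition of $\mathcal X$ into such sets $A$, these quantities sum to $\epsilon(R)-\epsilon(S)$, which exceeds $2\gamma^2$ by (3). The partition into the $N$ leaves gives the first claim. The partition into level sets, of which there are at most $1+1/\gamma$, gives the second. □

## 5 Mono-additive learning

So far the form of $f$ has played no role. We now use it to supply the threshold that Lemma 1 requires, and then count steps.

### 5.1 Existence of a correlated threshold

**Lemma 2.** *Let $f$ be as in Theorem 1 and let $\gamma>0$. If a regression graph $R$ has $\epsilon(R)>\gamma LV$, then some threshold $h$ satisfies $E[(f-R)h]>\gamma$.*

*Proof.* We may assume that $u$ is nondecreasing, since otherwise we can replace $u(t)$ by $u(-t)$ and each $v_i$ by $-v_i$. Write $r=f-R$ and $z=\sum_i v_i(x_i)$. Suppose that $E[rh]\le\gamma$ for every threshold $h$. We show that $\epsilon(R)\le\gamma LV$.

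If $v$ is bounded and monotonic, with infimum $a$ and supremum $b$, then
$$v(x_i)=a+\int_a^b I(v(x_i)>t)\,dt.$$
Each set $\{v>t\}$ is a half-line, $\emptyset$ or $\mathbb R$. Hence the integrand is a pointwise limit of thresholds, and $E[r\,I(v(x_i)>t)]\le\gamma$ by bounded convergence. Since $E[r]=0$, integrating gives $E[r\,v(x_i)]\le\gamma(b-a)=\gamma V_v$. Summing over the two monotonic parts of every $v_i$ gives $E[rz]\le\gamma V$.

The range of $u$ is an interval, and each leaf value, being an average of values of $u$, lies in it. So $R=u(g)$ for some $g$ that is constant on each leaf. As $u$ is nondecreasing and $L$-Lipschitz,
$$r^2=\big(u(z)-u(g)\big)^2\le L\big(u(z)-u(g)\big)(z-g)=L\,r\,(z-g).$$
By (1), $E[rg]=0$. Therefore $\epsilon(R)=E[r^2]\le L\,E[rz]\le\gamma LV$. □

### 5.2 The implications for size($R$)

*Proof (of Theorem 1).* The values of $f$ lie in an interval of length at most $d=\min\{1,LV\}$, so the initial error is at most $d^2/4\le d/4$. If $\epsilon\ge d/4$, we take no steps, and the single leaf satisfies both parts. Otherwise put $\gamma=\epsilon/(LV)$, so that $\epsilon<1/4$ and $\gamma<1/4$.

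By Lemma 2, the gains in Lemma 1 are available as long as $\epsilon(R)>\epsilon$. On the other hand, the gains of all steps together are at most $1/4$.

*Graphs.* Set $\Delta_{\min}=8\gamma^3/5$. This is less than $2\gamma^3/(1+\gamma)$, so the learner cannot halt while $\epsilon(R)>\epsilon$. Every step but the last gains at least $\Delta_{\min}$, so there are at most $1+5/(32\gamma^3)$ steps. Using first $\gamma<1/4$ and then $\epsilon<1/4$,
$$\mathrm{size}(R)\le 3+\frac{5}{16\gamma^3}<\frac{23}{64\gamma^3}<\frac{1}{10\epsilon\gamma^3}=\frac{L^3V^3}{10\epsilon^4}.$$

*Trees.* Grow the tree until it has $N=\lfloor e^{1/(8\gamma^2)}\rfloor$ leaves. If its error still exceeded $\epsilon$, then the steps so far and one more would together gain more than
$$2\gamma^2\Big(1+\frac12+\dots+\frac1N\Big)>2\gamma^2\ln(N+1)>\frac14,$$
which is impossible. Since $\epsilon<1/4$ and $e^{1/32}<1.04$,
$$\mathrm{size}(R)<2N\le2e^{L^2V^2/(8\epsilon^2)}\le2e^{L^2V^2/(32\epsilon^3)}\le2(1.04)^{L^2V^2/\epsilon^3}.\qquad\square$$

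### 5.3 Faster rates

Because the grid appears only in the analysis, its width may change from step to step. This improves the dependence on $\epsilon$.

**Corollary 1.** *In the setting of Theorem 1, after $T\ge1$ steps of largest gain, the graph learner has $\epsilon(R)\le\sqrt{5L^3V^3/(16T)}$, and the tree learner has $\epsilon(R)\le L^2V^2/(2\ln(T+1))$.*

*Proof.* Let $\epsilon_t$ be the error after $t$ steps. We may assume $\epsilon_T>0$. Apply Lemmas 2 and 1, letting $\gamma$ increase to $\epsilon_t/(LV)$, which is at most $1/4$. For graphs and trees respectively, this gives
$$\epsilon_t-\epsilon_{t+1}\ge\frac{8\epsilon_t^3}{5L^3V^3}\qquad\text{and}\qquad\epsilon_t-\epsilon_{t+1}\ge\frac{2\epsilon_t^2}{(t+1)L^2V^2}.$$
By convexity, $\epsilon_{t+1}^{-p}-\epsilon_t^{-p}\ge p(\epsilon_t-\epsilon_{t+1})/\epsilon_t^{p+1}$ for $p>0$. Sum this over $0\le t<T$, with $p=2$ for graphs and $p=1$ for trees. □

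Thus error $\epsilon$ is already reached at size $O(1+L^3V^3/\epsilon^2)$ for graphs and $O(e^{L^2V^2/(2\epsilon)})$ for trees.

## 6 Conclusions

Both parts of Kalai's theorem follow from one comparison. While the error exceeds $\epsilon=\gamma LV$, a rounded predictor improves on the current one by more than $2\gamma^2$. A tree may find this improvement spread over all of its leaves, whose number keeps growing. A graph can always gather it into about $1/\gamma$ pieces. This accounts for the gap between the exponential and polynomial bounds.

Like Theorem 1, our argument assumes exact leaf weights and means. We have not revisited the extensions in [8] to sampling and to general weak correlators. It would be interesting to know whether the size $L^3V^3/\epsilon^2$ is tight for the greedy graph learner.
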